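# When Is the Haar Working Prior Optimal? Marginal Augmentation With Arbitrary Improper Priors

Claude

*Autonomous unpublished manuscript*

Van Dyk and Meng justify improper working priors by a lemma stating that, under two conditions, the resulting sampler is a limit of samplers with proper priors. They leave open whether right Haar measure is optimal among improper priors. We show that the two conditions are insufficient, and we replace them by consistency. Suppose that the working parameter ranges over the group $\mathbb R$, that the missing data have a lower semicontinuous density along its orbits, and that the sampler consistently estimates the joint posterior of the parameter and the missing data, together with one posterior mean. Then, for any working prior, no bounded estimand has smaller asymptotic variance or smaller long-run lag-one autocorrelation than under Haar measure. If standard data augmentation is ergodic, the sampler is also, in a time-averaged sense, a limit of samplers with proper priors. Neither a growth condition nor a Markovian subchain is needed. In van Dyk and Meng's probit and multivariate $t$ models, it suffices that averages of square-integrable functions of the parameter be consistent. On $\mathbb R^d$ the conclusions hold for jointly consistent samplers whose priors grow at most exponentially, and for $d\ge2$ this restriction is sharp. With any faster growth allowed, and also on every affine group, we construct models in which a jointly consistent improper prior gives smaller asymptotic variance than Haar measure for every nonconstant estimand, and by an arbitrarily large factor for some.

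**Key Words:** Asymptotic variance; Data augmentation; Haar measure; Multivariate $t$ distribution; Nonpositive recurrent Markov chain; Parameter expansion; Probit regression.

## 1. WORKING PARAMETERS AND IMPROPER PRIORS

Let $\pi$ be the joint posterior distribution of a parameter $\theta$ and missing data $z$. The data augmentation (DA) algorithm of Tanner and Wong (1987) alternates between its two conditional distributions. Marginal augmentation (Meng and van Dyk 1999), or parameter-expanded DA (Liu and Wu 1999), replaces $z$ by $\mathcal D_\alpha(z)$, where the *working parameter* $\alpha$ has a *working prior* $r$. In the terminology of van Dyk and Meng (2001), hereafter vDM, *Scheme 1* integrates $\alpha$ out and requires $r$ to be proper. *Scheme 2* keeps $\alpha$ in the state and can be run when $r$ is improper. The chain for $(\theta,\alpha)$ then has an infinite invariant measure, and the draws of $\theta$ need not form a Markov chain.

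Two lines of theory address improper working priors. The first is the limiting argument of Meng and van Dyk (1999) and Liu and Wu (1999): if the $\theta$ subchain is Markovian and its kernel is a limit of Scheme 1 kernels, then it preserves the posterior. Lemma 1 of vDM gives two conditions intended to guarantee this. Van Dyk (2010) carried marginal augmentation over to general Gibbs samplers, and Hobert (2001) studied the stability of the chains involved.

The second line uses group structure. Liu and Wu (1999) proved that, on a unimodular group, Haar measure converges at least as fast as any proper prior. Liu and Sabatti (2000) proved the validity of right Haar measure without unimodularity. Hobert and Marchev (2008), the closest work to ours, proved for general groups that Haar measure is at least as good as every *proper* prior, in both operator norm and asymptotic variance. Khare and Hobert (2011) gave spectral comparisons, and Roy, Khare, and Hobert (2024) survey the area. These results compare reversible Markov operators on $L^2(\pi)$. A general improper prior provides no such operator, so they do not answer the question in Section 4 of vDM of how Haar measure compares with other improper priors.

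This article treats the limiting argument and the optimality question together. A sampler competes with the Haar sampler only if it gives correct answers, so we take consistency as the hypothesis. With a scalar working parameter, a suitable form of consistency yields both the limiting property and the optimality of Haar measure, without any restriction on the growth of the prior. With two working parameters, both conclusions can fail.

Section 2 states the results. Section 3 derives them from a property that we call balance, and Section 4 derives balance from consistency. Section 5 treats the probit and $t$ models. Section 6 constructs priors that improve on Haar measure, and Section 7 discusses limitations. One technical proof is in the Appendix.

## 2. THE LIMITING ARGUMENT AND ITS REPLACEMENT

### 2.1 The Sampler

Let $G$ be a locally compact, second countable group with left Haar measure $dg$. We write the missing data as $z=(g,o)$, where $g\in G$ and $o$ labels the orbit, and set $\mathcal D_\alpha(g,o)=(\alpha g,o)$. Both $\theta$ and $o$ take values in standard Borel spaces. We use $\pi$ for all marginals and conditionals of the posterior, and assume that
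$$\pi(dz|\theta)=f(g,o|\theta)\,dg\,\pi(do).$$
Let $f(g|o)$ be the posterior density of $g$ given $o$. The group $\mathbb R^d$ is written additively, and a scale group becomes $\mathbb R$ on taking logarithms.

A working prior is a nonzero $\sigma$-finite measure $r$ on $G$ whose augmented-data posterior is proper; that is,
$$m(w,o)=\int f(\alpha^{-1}w|o)\,r(d\alpha)<\infty\quad\text{almost everywhere}.$$
Scheme 2 updates $X_t=(\theta_t,\alpha_t)$ as follows.

*Step 1:* Draw $z_t=(g_t,o_t)$ from $\pi(\cdot|\theta_t)$. Set $w_t=\alpha_tg_t$ and $W_t=(w_t,o_t)$.

*Step 2:* Draw $\alpha_{t+1}$ from $f(\alpha^{-1}w_t|o_t)\,r(d\alpha)/m(W_t)$. Set $g_t'=\alpha_{t+1}^{-1}w_t$ and $z_t'=(g_t',o_t)$. Draw $\theta_{t+1}$ from $\pi(\cdot|z_t')$.

These steps are the two conditionals of the measure
$$M(d\theta,d\alpha,dw,do)=\pi(d\theta)\,r(d\alpha)\,f(\alpha^{-1}w,o|\theta)\,dw\,\pi(do),$$
whose marginals are $\pi\otimes r$ and $m\,dw\,\pi(do)$. We assume that $X_0$ has a density with respect to $\pi\otimes r$. This holds after one iteration from any starting point for which $0<m(W_0)<\infty$ almost surely.

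Write $P_0$ for the standard DA kernel for $\theta$, and $P_r$ for the Scheme 1 kernel with a proper prior $r$. We call $P_0$ *ergodic* if $\|P_0^j(\theta,\cdot)-\pi\|\to0$ for almost every $\theta$. Distances between probability measures are total variation distances, defined as suprema over events.

When $r$ is right Haar measure, Step 2 draws $g_t'$ from $f(\cdot|o_t)$. The $\theta$ subchain then has the operator $P_Hh=\mathrm E_\pi[\mathrm E_\pi(h|o)|\theta]$, a positive self-adjoint contraction on $L^2(\pi)$. For $h$ centered so that $\pi(h)=0$, its asymptotic variance is
$$v_H(h)=\langle h,h\rangle+2\sum_{k\ge1}\langle h,P_H^kh\rangle\in[0,\infty].$$

### 2.2 Two Cautionary Examples

Lemma 1 of vDM assumes that (1) the augmented-data posterior under $r$ is a limit of those under proper priors, and (2) its $\theta$-marginal is unchanged when the augmented data are transformed by any $\mathcal D_\alpha$. It concludes that the $\theta$ subchain is Markovian and that its kernel is a limit of Scheme 1 kernels. The Markov property does follow from Condition 2. Condition 1, however, holds for every $r$, as one sees by truncation, and the second conclusion is false in general.

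**Example 1.** In probit regression with $N$ observations and design matrix $\mathbf X$, let $\tilde\beta(z)$ and $\mathrm{RSS}(z)$ be the least squares estimate and the residual sum of squares computed from the latent responses $z$. Use the working prior $p(\sigma^2)\propto(\sigma^2)^{-\nu_0/2-1}$ with $\nu_0\ge0$. By (7.1) and (7.2) of vDM, Step 2 is
$$\beta'=\{\chi^2_{N+\nu_0}/\mathrm{RSS}(z)\}^{1/2}\tilde\beta(z)+\mathrm N(0,(\mathbf X^\top\mathbf X)^{-1}).$$
This is invariant to rescaling $z$, so both conditions hold. Starting from $\beta\sim\pi$,
$$\mathrm E|\beta'|^2=(N+\nu_0)\,\pi(|\tilde\beta|^2/\mathrm{RSS})+\mathrm{tr}(\mathbf X^\top\mathbf X)^{-1}.$$
At $\nu_0=0$, the Haar case, this equals $\pi(|\beta|^2)$, which is finite by log-concavity. Hence $\pi$ is not stationary when $\nu_0>0$. Every Scheme 1 kernel preserves $\pi$, and so does every pointwise weak limit of such kernels.

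The gap in the original proof is that the draw of $\alpha$ changes with the approximating prior, while Condition 1 concerns fixed augmented data. The possibility of a Markovian subchain with the wrong stationary law appears to go back to the $t$ example of Meng and van Dyk (1999).

**Example 2.** Let $G=\mathbb R$, and let $\theta$ and $o$ be fair bits that disagree with probability $\epsilon\in(0,1/2)$. Let $g|\theta,o\sim\mathrm N(\log\pi(\theta|o),1)$, and take $r(d\alpha)=e^\alpha d\alpha$. Step 2 draws $\theta$ with probability proportional to $\pi(\theta|o)\mathrm E_\pi(e^{-g}|\theta,o)=e^{1/2}$. The $\theta_t$ are therefore independent draws from the posterior, whereas $P_H$ has the eigenvalue $(1-2\epsilon)^2$. Here Haar measure loses by an accident: the imputations $z_t'$ have the wrong distribution, and the error cancels in $\theta$.

### 2.3 Main Results

We call Scheme 2 *$\theta$-consistent* if $n^{-1}\sum_{t<n}h(\theta_t)\to\pi(h)$ in probability for every bounded measurable $h$. We call it *jointly consistent* if
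$$\frac1n\sum_{t<n}k(\theta_t,z_t)\to\pi(k)\quad\text{and}\quad\frac1n\sum_{t<n}k(\theta_{t+1},z_t')\to\pi(k)\tag{2.1}$$
in probability for every bounded measurable $k$. When $G=\mathbb R^d$, joint consistency also requires that $\pi(|g|)<\infty$ and that (2.1) hold for $k=g$. Both notions refer to the given initial law.

Throughout, $T$ is uniform on $\{0,\dots,n-1\}$ and independent of the chain, and $\mathcal L$ denotes a law. We study three properties.

**(P1) Limit of proper priors.** Let $r_n=\mathcal L(\alpha_T)$. For each $k\ge0$, the distance between $\mathcal L(\theta_T,\dots,\theta_{T+k})$ and the corresponding law for stationary Scheme 2 with the proper prior $r_n$ tends to zero.

**(P2) Autocorrelation.** For every $k\ge1$ and every bounded $h$ with $\pi(h)=0$ and $\pi(h^2)=1$,
$$\liminf_{n\to\infty}\mathrm E[h(\theta_T)h(\theta_{T+k})]\ge\langle h,P_Hh\rangle^k.$$

**(P3) Variance.** For every $h$ with $\sup_t\mathrm E\,h(\theta_t)^2<\infty$, and in particular for every bounded $h$,
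$$\liminf_{n\to\infty}\frac1n\mathrm{var}\Big(\sum_{t=0}^nh(\theta_t)\Big)\ge v_H(h).$$

For $k=1$, the comparison law in (P1) is $\pi(d\theta)P_{r_n}(\theta,d\theta')$. So if the subchain is Markovian with kernel $P$, then (P1) with $k=0$ and $k=1$ gives
$$\int\|P(\theta,\cdot)-P_{r_n}(\theta,\cdot)\|\,\pi(d\theta)\to0.$$
This is the limiting property sought in vDM's lemma, now with specified approximating priors. Taking the supremum over $h$ in (P2) shows that the worst-case autocorrelation cannot decay faster than the Haar rate of convergence.

**Theorem 1.** *Let $G=\mathbb R^d$ and let Scheme 2 be jointly consistent. Suppose that either*

*(i) $d=1$ and each $f(\cdot|o)$ is lower semicontinuous, or*

*(ii) $r\{|\alpha|\le R\}\le e^{CR}$ for some $C>0$ and all large $R$.*

*Then (P2) and (P3) hold. If $P_0$ is ergodic, (P1) holds as well.*

Example 2 shows that joint consistency cannot in general be weakened to $\theta$-consistency. In the two scale-group applications of vDM, however, a hypothesis on $\theta$ alone is enough.

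**Theorem 2.** *Consider probit regression with a flat prior, or the $p$-variate $t$ model with known degrees of freedom and prior $|\Sigma|^{-(p+1)/2}$. Assume that the posterior is proper, and use the scale working parameter of vDM with any working prior. If $n^{-1}\sum_{t<n}h(\theta_t)\to\pi(h)$ in probability for every $h\in L^2(\pi)$, then (P1), (P2), and (P3) hold.*

**Theorem 3.** *Let $G$ be $\mathbb R^d$ with $d\ge2$, or the group of affine maps of $\mathbb R^q$, $q\ge1$, with full or lower triangular linear part. For every odd $L\ge3$, there are a model with $L$ parameter values and an improper working prior such that the following hold from every initial law.*

*(a) Each $f(\cdot|o)$ is lower semicontinuous, $P_0$ is ergodic, and Scheme 2 is jointly consistent.*

*(b) The limit $v(h)=\lim n^{-1}\mathrm{var}(\sum_{t\le n}h(\theta_t))$ exists, and $v(h)<v_H(h)$ for every nonconstant $h$.*

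*(c) For all $h$, $v(h)\le20\,\mathrm{var}_\pi(h)$. For some nonconstant $h$, $v_H(h)\ge(2L^2/11-1)\mathrm{var}_\pi(h)$.*

*(d) Each of (P1), (P2), and (P3) fails.*

*When $G=\mathbb R^d$, given any function $\psi(R)\to\infty$, the prior can be chosen so that $r\{|\alpha|\le R\}\le e^{R\psi(R)}$ for all large $R$.*

## 3. BALANCE AND ITS CONSEQUENCES

Set $\lambda_n=\mathcal L(X_T,W_T)$, $\lambda_n'=\mathcal L(X_{T+1},W_T)$, and $\delta_n=\|\lambda_n-\lambda_n'\|$. A stationary sampler with a proper prior has $\delta_n=0$. We call Scheme 2 *balanced* if $\delta_n\to0$. The variance bound needs this property for functions that also depend on time, which the next lemma provides. The information-theoretic facts it uses are in Cover and Thomas (2006).

**Lemma 3.1.** *Let $\delta_n^*=\|\mathcal L(T,X_T,W_T)-\mathcal L(T,X_{T+1},W_T)\|$. Then*
$$\delta_n^*\le\delta_n+\Big\{\frac{1+\log(n+1)}{2n}\Big\}^{1/2}.$$

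**Proof:** The sequence $T,X_T,W_T,X_{T+1}$ is Markovian. Hence, with $I$ denoting mutual information and $H$ entropy,
$$I(T;X_T|W_T)=I(T;X_T)-I(T;W_T)\le H(T|X_{T+1})-H(T|X_T).$$
Let $u_t$ be the density of $X_t$ with respect to $\pi\otimes r$, let $U=\sum_{t<n}u_t$, and let $F(c_1,\dots,c_j)=\sum_ic_i\log(\sum_lc_l/c_i)$. The two conditional entropies, multiplied by $n$, are the integrals of $F(u_1,\dots,u_n)$ and $F(u_0,\dots,u_{n-1})$. Moreover,
$$F(u_1,\dots,u_n)\le F(u_0,\dots,u_n)=F(u_0,\dots,u_{n-1})+F(U,u_n).$$
By the log-sum inequality, the integral of $F(U,u_n)$ is at most $F(n,1)\le1+\log(n+1)$. Thus $nI(T;X_T|W_T)\le1+\log(n+1)$.

Consider the law obtained by drawing $(T,W_T)$ and then drawing $X$ from $\mathcal L(X_T|W_T)$. By Pinsker's inequality, its distance from $\mathcal L(T,X_T,W_T)$ is at most the square root in the statement. Its distance from $\mathcal L(T,X_{T+1},W_T)$ is $\delta_n$, because $X_{T+1}$ is independent of $T$ given $W_T$. □

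**Proposition 3.2.** *On any group $G$, a balanced and $\theta$-consistent sampler satisfies (P2) and (P3). It satisfies (P1) if $P_0$ is ergodic.*

The proof of (P3) adapts the variational description of asymptotic variance for stationary reversible chains (Kipnis and Varadhan 1986; Caracciolo, Pelissetto, and Sokal 1990) to a chain that need not have a stationary law.

**Proof:** Conditioning on $\theta_T$ and using $\theta$-consistency gives
$$\mathrm E\,k(\theta_T,z_T)\to\pi(k)\quad\text{for every bounded }k.\tag{3.1}$$

We first record a coupling bound. Let $\tilde\lambda$ be a probability law for $(X,W)$ with $\|\tilde\lambda-\lambda_n\|\le\epsilon$. When two joint laws are within $\epsilon$, their conditional kernels are within $2\epsilon$ on average under either marginal. Step 1 is a conditional of $\lambda_n$, and Step 2 is a conditional of $\lambda_n'$. Coupling one step at a time, we find that $\mathcal L(X_T,\dots,X_{T+k})$ is within
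$$\epsilon+k(4\epsilon+2\delta_n)\tag{3.2}$$
of the path law of the stationary two-step Gibbs sampler for $\tilde\lambda$.

*Property (P2).* Take $\tilde\lambda=\lambda_n$. The operator $\tilde P$ of its Gibbs sampler is positive and self-adjoint on $L^2(\mathcal L(X_T))$. With $b=\mathrm E_\pi(h|o)$,
$$\langle h,\tilde Ph\rangle=\mathrm E\big[\mathrm E\{h(\theta_T)|W_T\}^2\big]\ge2\mathrm E[h(\theta_T)b(o_T)]-\mathrm E\,b(o_T)^2.$$
By (3.1), the right side tends to $\pi(b^2)=\langle h,P_Hh\rangle$, and $\mathrm E\,h(\theta_T)^2\to1$. Jensen's inequality for the spectral measure gives $\langle h,\tilde P^kh\rangle\ge\langle h,\tilde Ph\rangle^k/\{\mathrm E\,h(\theta_T)^2\}^{k-1}$. Now apply (3.2).

*Property (P1).* Redrawing $\theta$ from $\pi(\cdot|\mathcal D_\alpha^{-1}W)$ leaves $\lambda_n'$ unchanged, so it moves $\lambda_n$ by at most $2\delta_n$. On the $X$-marginal of $\lambda_n$, this operation applies $P_0$ to $\theta$ and fixes $\alpha$. Iterating that kernel $j$ times gives
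$$\|\mathcal L(X_T)-\pi\otimes r_n\|\le2j\delta_n+\mathrm E\|P_0^j(\theta_T,\cdot)-\pi\|.$$
Let $n\to\infty$, using (3.1), and then let $j\to\infty$. The left side tends to zero. Now apply (3.2) to the law $\tilde\lambda$ obtained from $\pi\otimes r_n$ by Step 1. Its Gibbs sampler is Scheme 2 with the prior $r_n$.

*Property (P3).* By truncation and (3.1), $h\in L^2(\pi)$, and we may assume that $\pi(h)=0$. Put $S=\sum_{t=0}^nh(\theta_t)$. We may suppose that the lower limit in (P3) is finite, and we pass to a subsequence that attains it.

Let $Q$ be the kernel of $X_t$, and define
$$\Phi_t=\sum_{j=0}^{n-t}Q^jh,\qquad\Gamma_t(x,W)=\Phi_{t+1}(x)-\mathrm E[\Phi_{t+1}(X_{t+1})|W_t=W].$$
Also put $c_t=(\Phi_t-\Phi_{t+1})(X_t)=\mathrm E[h(\theta_n)|X_t]$. Reveal $X_0,W_0,X_1,W_1,\dots$ in order. The conditional expectation of $S$ changes at $W_t$ and at $X_{t+1}$ by
$$\xi_t=h(\theta_t)-c_t-\Gamma_t(X_t,W_t)\quad\text{and}\quad\xi_t'=\Gamma_t(X_{t+1},W_t),$$
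respectively. Martingale increments are orthogonal, so
$$\mathrm{var}(S)/n\ge\mathrm E\,\xi_T^2+\mathrm E\,\xi_T'^2.\tag{3.3}$$
In particular, $\Gamma=\Gamma_T(X_T,W_T)$ and $\Gamma'=\Gamma_T(X_{T+1},W_T)$ have second moments bounded in $n$.

Fix a bounded function $a(\theta)$ with $\pi(a)=0$, and now let $b=\mathrm E_\pi(a|o)$. Put $y=a(\theta_T)+b(o_T)$ and $y'=a(\theta_{T+1})+b(o_T)$. The increment $\xi_T$ is orthogonal to functions of $X_T$, and $\xi_T'$ is orthogonal to functions of $W_T$. The inequality $x^2\ge2xs-s^2$ therefore gives
$$\begin{aligned}\mathrm E\,\xi_T^2&\ge2\mathrm E(\xi_Ty)-\mathrm E\{b(o_T)-P_Ha(\theta_T)\}^2,\\ \mathrm E\,\xi_T'^2&\ge2\mathrm E(\xi_T'y')-\mathrm E\{a(\theta_{T+1})-b(o_T)\}^2.\end{aligned}\tag{3.4}$$
By (3.1) and balance, the subtracted terms converge to $\langle a,(P_H-P_H^2)a\rangle$ and $\langle a,(I-P_H)a\rangle$. The remaining terms satisfy
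$$\mathrm E(\xi_Ty)+\mathrm E(\xi_T'y')=\mathrm E[h(\theta_T)y]-\mathrm E(c_Ty)+\{\mathrm E(\Gamma'y')-\mathrm E(\Gamma y)\}.$$
The first term on the right tends to $\langle h,(I+P_H)a\rangle$, by (3.1) and uniform integrability. For the second,
$$\mathrm E(c_Ty)=\mathrm E\Big[h(\theta_n)\,\frac1n\sum_{t<n}(a+P_Ha)(\theta_t)\Big]\to0$$
by $\theta$-consistency and the Cauchy–Schwarz inequality. The third is the difference between the integrals of a single function under the two laws in Lemma 3.1. Its absolute value is at most
$$2\|a\|_\infty(2\delta_n^*)^{1/2}(\mathrm E\,\Gamma^2+\mathrm E\,\Gamma'^2)^{1/2}\to0.$$
Combining these limits with (3.3) and (3.4), we obtain
$$\liminf\mathrm{var}(S)/n\ge2\langle h,(I+P_H)a\rangle-\langle a,(I-P_H^2)a\rangle.$$
By continuity this holds for every centered $a\in L^2(\pi)$. Take $a=(I-sP_H)^{-1}h$ with $0<s<1$, and let $\mu_h$ be the spectral measure of $h$ on $[0,1]$. The right side is then at least $\int(1+x)(1-sx)^{-1}\mu_h(dx)$, which increases to $v_H(h)$ as $s\uparrow1$. □

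The limiting argument also retains its original use when the subchain is not Markovian.

**Proposition 3.3.** *If $P_0$ is ergodic, (P1) implies $\theta$-consistency.*

**Proof:** Let $\tilde P$ be the Scheme 2 operator on $L^2(\pi\otimes r_n)$, and let $P_0$ act on $\theta$ alone. Conditioning on $W$ is coarser than conditioning on $(W,\alpha)$, so $0\le\tilde P\le P_0$. Let $h$ be bounded and centered, and put $s=1-1/k$. Under the stationary sampler, the mean of $k$ consecutive values of $h$ has second moment at most
$$\frac2k\sum_{j<k}\langle h,\tilde P^jh\rangle\le\frac{2e}k\langle h,(I-s\tilde P)^{-1}h\rangle\le\frac{2e}k\langle h,(I-sP_0)^{-1}h\rangle.$$
The last expression is free of $n$, and tends to zero as $k\to\infty$ by ergodicity. Finally,
$$\mathrm E\Big|\frac1n\sum_{t<n}h(\theta_t)\Big|\le\mathrm E\Big|\frac1k\sum_{j<k}h(\theta_{T+j})\Big|+\frac{2k\|h\|_\infty}n.$$
Apply (P1), and then let $k\to\infty$. □

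## 4. FROM CONSISTENCY TO BALANCE

Let $u_t$ and $v_t$ be the densities of $X_t$ and $W_t$ with respect to the marginals of $M$. Put $U=\sum_{t<n}u_t$ and $V=\sum_{t<n}v_t$. Then $n\lambda_n=U(x)M$ and $n\lambda_n'=V(W)M$.

The next lemma rests on a familiar idea from electrical networks: at most one unit of net flow crosses a level set of a Green function (see Lyons and Peres 2016, chap. 2). For a Borel set $B\subset\mathbb R$, let $B^+=B+[-1,1]$, and let $|B^+|$ be its Lebesgue measure.

**Lemma 4.1.** *For every Borel set $B$,*
$$\delta_n\le\Pr\{\log V(W_T)\notin B\}+(|B^+|/n)^{1/2}.$$

**Proof:** Assume that $|B^+|<\infty$, and let $\phi(s)=|B^+\cap(-\infty,\log s)|$, with $\phi(0)=0$. The laws $\lambda_n$ and $\lambda_n'$ have the same $W$-marginal, so $\int(U-V)\phi(V)\,dM=0$. The corresponding integral with $\phi(U)$ telescopes in $t$. Hence
$$\int(U-V)\{\phi(U)-\phi(V)\}\,dM=\mathrm E\,\phi(U(X_0))-\mathrm E\,\phi(U(X_n))\le|B^+|.$$
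The integrand is nonnegative. Where $\log V\in B$ and $U<V$, we have $\phi(V)-\phi(U)\ge\min\{1,\log(V/U)\}\ge1-U/V$. Therefore
$$\int_{\{\log V\in B\}}(1-U/V)_+^2\,d\lambda_n'\le|B^+|/n.$$
Since $\delta_n=\int(1-U/V)_+\,d\lambda_n'$, the Cauchy–Schwarz inequality completes the proof. □

Taking $B$ to be a single interval gives a growth criterion, in the spirit of the relation between entropy, speed, and growth for random walks (Kaimanovich and Vershik 1983).

**Lemma 4.2.** *Under condition (ii) of Theorem 1, the sampler is balanced if $\alpha_n/n\to0$ in probability.*

**Proof:** Fix $\epsilon>0$. Then $\Pr(|\alpha_{T+1}|>\epsilon n)\to0$, and for large $n$,
$$\Pr\{|\alpha_{T+1}|\le\epsilon n,\ V(W_T)<e^{-C\epsilon n}\}\le n^{-1}e^{-C\epsilon n}\,r\{|\alpha|\le\epsilon n\}\le1/n.$$
Choose $c$ so that $(u_0-c)_+$ has integral at most $\epsilon$. Splitting $u_0$ at $c$ gives $V=V_1+V_2$, with $V_1\le cn$ and $\int V_2\,dM\le\epsilon n$. Since $V\le2V_2$ where $V>2cn$, we get $\Pr\{V(W_T)>2cn\}\le2\epsilon$. Lemma 4.1 with $B=[-C\epsilon n,\log(2cn)]$ yields $\limsup\delta_n\le2\epsilon+(C\epsilon)^{1/2}$. □

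For an arbitrary prior, the values of $\log V$ can be very widely spread. We now show that each small cell of $\mathbb R$ accounts for only one interval of such values, of bounded length, whatever its prior mass.

For an integer $K\ge1$, let
$$\mathcal R_K=\{(g,o):|g|\le K,\ f(g|o)\le K,\ f(g+s|o)>1/K\text{ for all }|s|\le1/K\}.$$
Under lower semicontinuity, these sets increase to a set of posterior probability one. They are Borel, because the projection of a Borel set with compact sections is Borel.

**Lemma 4.3.** *Under condition (i) of Theorem 1, a $\theta$-consistent sampler is balanced if*

*(a) $\lim_K\limsup_n\Pr(z_T'\notin\mathcal R_K)=0$; and*

*(b) for each $\eta>0$ and all large $n$, there is a union $A_n$ of at most $\eta n$ intervals $[j,j+1)$, $j\in\mathbb Z$, with $\Pr(\alpha_{T+1}\notin A_n)\le\eta$.*

**Proof:** Fix $\epsilon>0$. By (a) and (3.1), we can choose $K$ so that, for large $n$, the event $E=\{z_T'\in\mathcal R_K\}$ has probability at least $1-\epsilon$ and
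$$\Pr\{|g_T|>K\text{ or }f(z_T|\theta_T)>K\}\le\epsilon.\tag{4.1}$$
Let $\rho=mV$, the density of $\sum_{t<n}\mathcal L(W_t)$ with respect to $dw\,\pi(do)$. Divide each unit interval into $K$ cells of equal length. For a cell $J$, put
$$N_J=\sum_{t<n}\Pr\{\mathrm{dist}(\alpha_t,J)\le2K\},\qquad\text{so that}\qquad\sum_JN_J\le(4K^2+2)n.$$
Let $J^*$ be the cell containing $\alpha_{T+1}$. On $E$ we have $\mathrm{dist}(w_T,J^*)\le K$. Let $C\ge2K$ be a constant to be chosen below.

We first compare $m(W_T)$ with $r(J^*)$. On $E$, $f(w_T-\alpha|o_T)>1/K$ for every $\alpha\in J^*$, so
$$m(W_T)\ge r(J^*)/K.\tag{4.2}$$
In the other direction, $\Pr(E,J^*=J|W_T)\le Kr(J)/m(W_T)$, and this probability is zero for all but at most $2K^2+2$ cells. Thus
$$\Pr\{E,\ m(W_T)>Cr(J^*)\}\le K(2K^2+2)/C.\tag{4.3}$$

We next compare $\rho(W_T)$ with $N_{J^*}$. Since $W_T$ has density $\rho/n$,
$$\Pr\{E,\ \rho(W_T)<N_{J^*}/C\}\le\sum_J\frac{(2K+1)N_J}{Cn}\le\frac{(2K+1)(4K^2+2)}C.\tag{4.4}$$
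Write $\rho=\rho_1+\rho_2$, where $\rho_1$ is the contribution of the draws with $|g_t|\le K$ and $f(z_t|\theta_t)\le K$. Then $\rho_1(w,o)\le KN_J$ whenever $\mathrm{dist}(w,J)\le K$. By (4.1), $\rho_2$ has mass at most $\epsilon n$. Because $\rho\le2\rho_2$ where $\rho>2\rho_1$,
$$\Pr\{E,\ \rho(W_T)>2KN_{J^*}\}\le2\epsilon.\tag{4.5}$$

Choose $C$ so that the bounds in (4.3) and (4.4) are at most $\epsilon$. Both $\rho(W_T)$ and $m(W_T)$ are almost surely positive and finite. By (4.2)–(4.5), with probability at least $1-5\epsilon$, the ratio $N_{J^*}/r(J^*)$ is positive and finite and
$$\big|\log V(W_T)-\log\{N_{J^*}/r(J^*)\}\big|\le2\log C.$$
Let $B$ be the union of the intervals of radius $2\log C$ centered at the finite values of $\log\{N_J/r(J)\}$ with $J\subset A_n$. Then $|B^+|\le K\eta n(4\log C+2)$, and Lemma 4.1 gives
$$\limsup\delta_n\le5\epsilon+\eta+\{K\eta(4\log C+2)\}^{1/2}.$$
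Neither $K$ nor $C$ depends on $\eta$. Let $\eta\to0$, and then $\epsilon\to0$. □

**Proof of Theorem 1:** By joint consistency,
$$\frac{\alpha_n-\alpha_0}n=\frac1n\sum_{t<n}(g_t-g_t')\to0$$
in probability. In case (ii), Lemma 4.2 gives balance. In case (i), this limit gives hypothesis (b) of Lemma 4.3, and (2.1) gives hypothesis (a). Proposition 3.2 completes the proof. □

## 5. APPLICATION: PROBIT REGRESSION AND THE MULTIVARIATE $t$ MODEL

When only the draws of $\theta$ are assumed consistent, we have no direct control of rare, very large jumps of $\alpha_t$. Log-concavity makes such jumps harmless, as the following lemma shows. Its proof is in the Appendix.

**Lemma 5.1.** *Let $G=\mathbb R$, and let $f(g|o)=f(g)$ be positive and strictly log-concave. Let $\tau(z)=g+c(o)$, for some function $c$, satisfy $\pi(\tau^2)<\infty$. A $\theta$-consistent sampler is balanced if*

*(a) $n^{-1}\sum_{t<n}g_t^2$ is bounded in probability; and*

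*(b) the empirical law of $\tau(z_0'),\dots,\tau(z_{n-1}')$ converges weakly, in probability, to the posterior law of $\tau$.*

**Proof of Theorem 2:** In both models $P_0$ has a positive transition density, and is therefore ergodic. By Proposition 3.2, it suffices to verify the hypotheses of Lemma 5.1.

*Probit regression.* The posterior density of $z$ is proportional to $\exp\{-\mathrm{RSS}(z)/2\}$ on an orthant. Put
$$g=\log\{\mathrm{RSS}(z)/2\},\qquad o=z/\mathrm{RSS}(z)^{1/2},\qquad\tau=\log|\tilde\beta(z)|^2.$$
The map $z\mapsto\sigma z$ adds $\alpha=\log\sigma^2$ to both $g$ and $\tau$. By homogeneity, $e^g$ is gamma distributed with shape $N/2$, independently of $o$. The vector $\tilde\beta(z)$ is a full-rank linear image of a log-concave vector. It therefore has a bounded density and exponential tails, so $\pi(\tau^2)<\infty$.

*The $t$ model.* Here $z=(q_1,\dots,q_N)$ is the vector of weights. Let $S(q)$ be the weighted matrix of sums of squares about the weighted mean, and let $\nu$ be the degrees of freedom. Integrating out $(\mu,\Sigma)$ gives
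$$\pi(q)\propto\Big(\prod_iq_i^{(p+\nu)/2-1}\Big)e^{-\nu\sum_iq_i/2}\Big(\sum_iq_i\Big)^{-p/2}|S(q)|^{-(N-1)/2}.$$
Put $g=\log(\nu\sum_iq_i/2)$, $o=q/\sum_iq_i$, and $\tau=p^{-1}\log|S(q)|$. Rescaling $q$ shifts $g$ and $\tau$ equally. By homogeneity, $e^g$ is gamma distributed with shape $N\nu/2$, independently of $o$.

To check that $\pi(\tau^2)<\infty$, note that $\Psi(q)=(\sum_iq_i)|S(q)|$ is a polynomial with nonnegative coefficients, by the Cauchy–Binet formula. Consider the region in which $q_1$ is the largest weight; the other regions are treated in the same way. Let $x_i=\log(q_i/q_1)\le0$ for $i\ge2$. Since $1\le1+\sum_ie^{x_i}\le N$, the density of $x$ on this region is within constant factors of
$$\exp\Big\{\frac{p+\nu}2\sum_{i\ge2}x_i\Big\}\,\Psi(1,e^{x_2},\dots,e^{x_N})^{-(N-1)/2}.$$
This function is log-concave and integrable, so it has all moments. Also, $|\tau-g|$ is at most a constant times $1+|x|$. Hence $\pi(\tau^2)<\infty$.

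*Hypothesis (a).* In both models $f$ is a log-gamma density, which is positive, is strictly log-concave, and has all moments. Thus $h_0(\theta)=\mathrm E_\pi(g^2|\theta)$ belongs to $L^2(\pi)$, and its averages converge. Stopping before the sum of conditional means exceeds $bn$ gives
$$\Pr\Big(\sum_{t<n}g_t^2>b^2n\Big)\le\frac1b+\Pr\Big\{\sum_{t<n}h_0(\theta_t)>bn\Big\},$$
which proves (a).

*Hypothesis (b).* In both models, Step 2 implies a relation
$$Y(\theta_{t+1})=s(z_t')+\varepsilon_t,$$
where $\varepsilon_t$ has a fixed law and is independent of $z_t'$ and the past. For probit regression, $Y=\beta$, $s=\tilde\beta$, and $\varepsilon_t$ is normal. For the $t$ model, $Y=\log|\Sigma|$, $s=\log|S|$, and $-\varepsilon_t$ is the log determinant of a standard Wishart matrix, which is a sum of independent log chi-square variables. In neither case does the characteristic function $\varphi$ of $\varepsilon_t$ vanish.

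For each $u$, the variables $e^{iu\cdot Y(\theta_{t+1})}-\varphi(u)e^{iu\cdot s(z_t')}$ are bounded martingale differences. The empirical characteristic function of the $s(z_t')$ therefore converges in probability to $\pi(e^{iu\cdot Y})/\varphi(u)=\pi(e^{iu\cdot s})$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, this convergence holds for almost every $u$. Lévy's continuity theorem then gives weak convergence in probability. Finally, $\tau$ is an almost everywhere continuous function of $s$, which proves (b). □

The proof uses consistency only for bounded functions and for the single function $h_0$.

## 6. IMPROVING ON HAAR MEASURE WITH TWO WORKING PARAMETERS

A walk that keeps its direction explores a cycle faster than a reversible walk, as in the lifted sampler of Diaconis, Holmes, and Neal (2000). We use one coordinate of $\alpha$ to drive $\theta$ around a cycle, alternately in each direction so that the errors in the imputations cancel. A second coordinate, which rarely changes, keeps the path of $\alpha$ from meeting itself. This allows the prior to increase along the whole path.

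### 6.1 The Model and the Prior

Each group in Theorem 3 has elements $e_1,e_2$ and a continuous homomorphism $\chi:G\to\mathbb R$ such that $\chi(e_1)=0$, $\chi(e_2)=1$, and $e_1$ generates an infinite discrete subgroup $\langle e_1\rangle$. In $\mathbb R^d$, take the first two unit vectors and let $\chi$ be the second coordinate. In an affine group, take a translation and a dilation, and let $\chi$ be a multiple of $\log|\det|$. We call $\chi(x)$ the *height* of $x$.

Choose nondecreasing integers $\ell_j\to\infty$ with $1\le\ell_j\le j$. Concatenate the words
$$e_1^{\ell_j}\,e_2^2\,e_1^{-\ell_j}\,e_2^2,\qquad j=1,2,\dots,$$
and let $x_k$ be the product of the first $k$ letters. The working prior is
$$r=\sum_{k\ge0}3^k\delta_{x_k}.$$
At each even height the path has one *row*, which lies in a coset of $\langle e_1\rangle$. At each odd height it has a single point. Consequently, $x_j^{-1}x_k\in\{e_1^{\pm1},e_2^{\pm1}\}$ only when $|j-k|=1$.

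Choose a relatively compact open neighborhood $\mathcal U$ of the identity such that $|\chi|<1$ on $\mathcal U\mathcal U^{-1}$, and such that $\mathcal U\mathcal U^{-1}$ meets $\langle e_1\rangle$ and $e_2^{-1}\langle e_1\rangle e_2$ only in the identity.

Let $\theta$ be uniform on $\mathbb Z_L$, and put $\epsilon=L^{-2}$ and $p=(1-2\epsilon)/2$. Given $\theta$, draw independently a type $i\in\{0,1,2\}$ with probabilities $(\epsilon,2p,\epsilon)$, a fair bit $s$, and a point $u$ uniform on $\mathcal U$. Set
$$(g,o)=\begin{cases}(u,\ 0),&i=0,\\(e_1^su,\ (1,\theta-s)),&i=1,\\(e_2^su,\ (2,\theta)),&i=2.\end{cases}\tag{6.1}$$
Each $f(\cdot|o)$ is a multiple of the indicator of an open set, and so is lower semicontinuous. Type 0 redraws $\theta$ uniformly, so $P_0$ is ergodic.

### 6.2 Proof of Theorem 3

*The dynamics.* For fixed $i\in\{1,2\}$, points of the form $x_ke_i^s$ that have the same height lie in one coset of $\langle e_1\rangle$ or of $e_2^{-1}\langle e_1\rangle e_2$. By the choice of $\mathcal U$, the sets $x_ke_i^s\mathcal U$ are therefore equal or disjoint. It follows that $m$ is finite, and that Step 2 keeps $u$ and chooses a new bit $s'$, with
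$$\alpha_{t+1}=\alpha_te_i^{s-s'}.$$
The probabilities of the two choices are proportional to their prior masses. For type 1, $\theta_{t+1}=\theta_t-s+s'$, and for type 2, $\theta$ is unchanged. For type 0, $\alpha$ is unchanged and $\theta$ is refreshed; in this case we set $s'=s$.

Write $\alpha_t=x_{k_t}$. Then $k_t$ is a birth-and-death chain whose moves do not depend on $\theta$. It moves from $k$ to $k+1$ with probability $3\gamma_k/4$, and from $k+1$ to $k$ with probability $\gamma_k/4$. Here $\gamma_k=p$ if the letter joining the two points is $e_1^{\pm1}$, and $\gamma_k=\epsilon/2$ otherwise. The chain is reversible with weights $3^k$, so the expected total time it spends at $k$ is at most
$$3^k\sum_{j\ge k}\big(3^{j+1}\gamma_j/4\big)^{-1}\le4/\epsilon.$$
Since $\ell_j\to\infty$, the first $k$ letters belong to $o(k)$ words. Also, $k_t\le k_0+t$. Thus, for every fixed $l$,
$$\Pr(\text{the path positions }k_T-l,\dots,k_T+l\text{ lie in one row})\to1.\tag{6.2}$$

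*Joint consistency.* Because $\ell_j\le j$, the exponent sums of $e_1$ and of $e_2$ over the first $k$ letters are both $o(k)$. Hence
$$\sum_{t<n}1\{i_t=i\}(s_t-s_t')=o(n),\qquad i=1,2.\tag{6.3}$$
The pairs $(i_t,s_t')$ therefore have the same limiting frequencies as the independent pairs $(i_t,s_t)$. Moreover, $z_t'$ is obtained from $(\theta_{t+1},i_t,s_t',u_t)$ by the same rule (6.1).

Condition on $X_0$ and on the entire sequence $(i_t,s_t,s_t')$. The $u_t$ and the refreshed values of $\theta$ remain independent and uniform. So every $\theta_t$ after the first refresh is uniform, and the terms of (2.1) in different intervals between refreshes are independent. The conditional means of both averages in (2.1) converge to $\pi(k)$. Their expected conditional variances are $O(1/n)$, because the intervals have geometric lengths. When $G=\mathbb R^d$, $g$ is bounded, so $k=g$ is covered too. This proves (a).

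*The variances.* Let $e^{\mathrm i\omega}$ run through the $L$th roots of unity other than 1, and put
$$A_\omega=\epsilon+p(1-\cos\omega),\qquad B_\omega=(p/2)\sin\omega.$$
Under $P_H$, $\theta$ is refreshed with probability $\epsilon$ and takes a step in each direction with probability $p/2$. The nontrivial eigenvalues are $1-A_\omega$. Under our prior, inside a row, the two step probabilities are $3p/4$ and $p/4$. The eigenvalues are then $1-A_\omega\pm\mathrm iB_\omega$, with the sign determined by the direction of the row.

Let $h$ be real and centered, with Fourier coefficients $\hat h_\omega$. After the first refresh, $\theta_t$ is uniform and independent of $k_t$. By (6.2),
$$\mathrm E[h(\theta_T)h(\theta_{T+l})]\to\sum_\omega|\hat h_\omega|^2\,\mathrm{Re}\,(1-A_\omega+\mathrm iB_\omega)^l.\tag{6.4}$$
Refreshing also gives $|\mathrm E\,h(\theta_t)h(\theta_{t+l})|\le\|h\|_\infty^2(1-\epsilon)^l$ and $|\mathrm E\,h(\theta_t)|\le\|h\|_\infty(1-\epsilon)^t$. We may therefore sum (6.4) over $l$ by dominated convergence, obtaining
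$$v(h)=\sum_\omega|\hat h_\omega|^2\Big(\frac{2A_\omega}{A_\omega^2+B_\omega^2}-1\Big),\qquad v_H(h)=\sum_\omega|\hat h_\omega|^2\Big(\frac2{A_\omega}-1\Big).$$
Since $L$ is odd, no $B_\omega$ vanishes. This proves (b).

We have $7/18\le p\le1/2$ and $8L^{-2}\le\min_\omega(1-\cos\omega)\le20L^{-2}$. It follows that
$$A_\omega\le2p(1-\cos\omega),\qquad A_\omega^2+B_\omega^2\ge p^2(1-\cos\omega)/2.$$
Thus $v(h)\le(8/p-1)\pi(h^2)\le20\,\pi(h^2)$. The smallest $A_\omega$ is at most $11L^{-2}$, which proves (c).

For $h(\theta)=\sqrt2\cos(\omega\theta)$ and $l=2$, the limit in (6.4) is $(1-A_\omega)^2-B_\omega^2<\langle h,P_Hh\rangle^2$, so (P2) fails. Every stationary sampler with a proper prior satisfies the inequality in (P2), by the spectral argument in Proposition 3.2. Hence (P1) fails as well. Together with (b), this proves (d).

*Growth.* In $\mathbb R^d$, the ball of radius $R\ge1$ meets only the first $\lceil R\rceil$ words. Therefore $\log r\{|\alpha|\le R\}=O(R\ell_{\lceil R\rceil})$, with an absolute constant. This is at most $R\psi(R)$ for large $R$ if $\ell_j$ grows slowly enough. □

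The same model shows that Theorem 1(i) covers priors of arbitrarily fast growth. Take $G=\mathbb R$ and $e_1=1$, and omit type 2. Let $r$ be supported on the nonnegative integers, with an arbitrary positive mass that is constant on each block $[j^2,(j+1)^2)$. Inside a block, $\alpha_t$ is a lazy symmetric walk, which needs time of order $j^2$ to leave the block from its midpoint. Hence $\alpha_n/n\to0$ in probability. This gives (6.3) in probability, and joint consistency follows as before.

## 7. CAUTIONS AND OPEN QUESTIONS

### 7.1 Limitations

Theorems 1 and 2 assume consistency and do not say which priors have it. Their practical content is that, under their conditions, a search beyond Haar measure can reduce the asymptotic variance of a bounded estimand only by giving up consistency. Properties (P1) and (P2) are statements about time averages. We have also assumed that the missing data split into a group coordinate and an orbit label, and that the working prior does not depend on $\theta$.

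The models in Theorem 3 were built for the purpose. They show that no general optimality theorem against all jointly consistent priors can hold on the affine groups. They do not show that Haar measure can be beaten in the mixed-effects model of vDM.

### 7.2 Open Questions

In Section 6 the long-run lag-one autocorrelations equal those of the Haar sampler, and the gain comes from the higher lags. We have not determined whether a jointly consistent prior on $\mathbb R^2$ can also lower the maximal lag-one autocorrelation. It would also be useful to know whether the gain in Theorem 3 can be realized in a standard hierarchical model, with a prior for which Step 2 remains easy to implement.

## APPENDIX: PROOF OF LEMMA 5.1

We verify the hypotheses of Lemma 4.3. Write $\tau_t=\tau(z_t)$ and $\tau_t'=\tau(z_t')$, so that $\alpha_{t+1}-\alpha_t=\tau_t-\tau_t'$. By $\theta$-consistency and the law of large numbers for bounded martingale differences, the empirical law of the $\tau_t$ has the same limit as that of the $\tau_t'$. The laws of $g_T$ and of $g_T'=\tau_T'-c(o_T)$ are tight. Since $f$ is positive and continuous, hypothesis (a) of Lemma 4.3 follows. It remains to verify hypothesis (b).

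### I. A Compressed Scale

Let $Q(w,d\alpha)\propto f(w-\alpha)r(d\alpha)$. This is a probability measure for every $w$. Indeed, if $w_1<w<w_2$, unimodality and positivity bound $f(w-\cdot)$ by a constant times $f(w_1-\cdot)+f(w_2-\cdot)$, and $m$ is finite almost everywhere.

Fix $K\ge1$, and call $w$ *good* if $Q(w,[w-K,w+K])\ge1/2$. Let $E$ be the union of the intervals $[w-K,w+K]$ over all good $w$, and define
$$\phi(x)=\int_0^x1_E(y)\,dy.$$
We show that jumps have uniformly exponential tails on this scale.

Fix $x$ with $r[x,\infty)>0$, and let $O(w)=Q(w,(-\infty,x))/Q(w,[x,\infty))$. By log-concavity, $O$ is nonincreasing. By strict log-concavity, $\ell(g)=f(g-1)/f(g)$ is strictly increasing. If $w\le x-K-1$ is good, then $O(w)\ge1$ and, with expectations under $Q(w,\cdot)$,
$$\frac{O(w-1)}{O(w)}=\frac{\mathrm E[\ell(w-\alpha)|\alpha<x]}{\mathrm E[\ell(w-\alpha)|\alpha\ge x]}\ge\frac{\ell(-K)+\ell(w-x)}{2\ell(w-x)}\ge\kappa,$$
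where $\kappa=\{1+\ell(-K)/\ell(-K-1)\}/2>1$.

Now take any $w<x$. Choose a maximal set of good points in $[w,x-K-1]$ at mutual distances at least 1, and let $j$ be its size. Iterating the last bound, and using maximality, we obtain
$$Q(w,[x,\infty))\le\kappa^{1-j},\qquad\phi(x)-\phi(w)\le(2K+2)j+3K+1.$$
So $\phi(\alpha)-\phi(w)$ has an exponential upper tail under $Q(w,\cdot)$, uniformly in $w$. Reflection gives the lower tail. Hence $\mathrm E\{\phi(\alpha_{t+1})-\phi(w_t)\}^2$ is bounded in $t$.

Put $\Delta_t=\phi(\alpha_{t+1})-\phi(\alpha_t)$. Since $|\phi(w_t)-\phi(\alpha_t)|\le|g_t|$, hypothesis (a) of Lemma 5.1 shows that
$$n^{-1}\sum_{t<n}\Delta_t^2\quad\text{is bounded in probability}.\tag{A.1}$$

### II. Small Speed on the Compressed Scale

Call $t$ *regular* if $w_t$ is good and $|g_t|,|g_t'|\le K$. Let $\epsilon_K=\limsup_n\Pr(T\text{ is not regular})$. Since $\Pr(w_T\text{ is not good})\le2\Pr(|g_T'|>K)$, tightness gives $\epsilon_K\to0$ as $K\to\infty$.

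At regular times, $\Delta_t=\tau_t-\tau_t'$. At all times, $|\Delta_t-(\tau_t-\tau_t')|\le|\tau_t-\tau_t'|$. Let a bar denote truncation to $[-K',K']$, and let $I_t$ indicate that $\max(|\tau_t|,|\tau_t'|)>K'$. Then
$$|\Delta_t-(\bar\tau_t-\bar\tau_t')|\le(|\bar\tau_t|+|\bar\tau_t'|)\big(1\{t\text{ is not regular}\}+I_t\big)+|\Delta_t|I_t.\tag{A.2}$$

Average (A.2) over $t<n$, and let $n\to\infty$ and then $K'\to\infty$, keeping $K$ fixed. The average of $\bar\tau_t-\bar\tau_t'$ tends to zero in probability, and $\mathrm E\,I_T$ tends to zero by tightness. By the Cauchy–Schwarz inequality, the expected average of the first term on the right has upper limit at most $2\{\pi(\tau^2)\epsilon_K\}^{1/2}$. The average of the last term tends to zero in probability, by the same inequality and (A.1). Markov's inequality now gives, for every $\eta>0$,
$$\limsup_n\Pr\{|\phi(\alpha_n)|>\eta n\}\le4\{\pi(\tau^2)\epsilon_K\}^{1/2}/\eta.$$
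Averaging over time, the same bound holds with $\alpha_{T+1}$ in place of $\alpha_n$. Also, $\alpha_{T+1}\in E$ whenever $T$ is regular. So if $K$ is large enough, then for all large $n$, $\alpha_{T+1}$ lies with probability at least $1-\eta$ in the set
$$\{x\in E:|\phi(x)|\le\eta n\}.$$

If $[j,j+1)$ meets this set, then $\phi$ increases by at least 1 on $[j-1,j+2]$, and $|\phi|\le\eta n+2$ there. The set therefore meets at most $6\eta n+12$ unit intervals. Since $\eta$ is arbitrary, hypothesis (b) of Lemma 4.3 holds. □
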